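# Pareto Optimality in Multi-Objective Learning Model Predictive Control: A Counterexample and a Short Proof under a Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-Objective Learning Model Predictive Control uses stored executions of a repeated task to lower several convex costs of a constrained linear system. Nair, Vallon and Borrelli state that every fixed point of the scheme is Pareto optimal when one stage cost is strongly convex. We show that this statement is false: one scalar example violates it for every prediction horizon. We then give a short proof of Pareto optimality under an added differentiability and rank condition along the fixed point. The proof splits a descent direction in two and uses no multipliers or stability theory. Without that condition, we prove Pareto optimality when all stage costs are also strictly convex, the goal is interior to the constraints, and the trajectory is a fixed point for arbitrarily long horizons.

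## 1 Introduction

A system that repeats a task can use each execution to plan the next. Learning Model Predictive Control (LMPC) [2] does so by building its terminal set and terminal cost from stored trajectories. The Multi-Objective LMPC (MO-LMPC) of Nair, Vallon and Borrelli [1] extends this construction to several costs, none of which may grow from one iteration to the next. Their main result [1, Thm. 3] asserts that a trajectory at which the iterations stop changing is Pareto optimal over the infinite horizon.

For a single objective, fixed points have been studied in several works. Long, Xie and Liu [4] show, for a related scheme, that they are optimal on each window as long as the prediction horizon. Rosolia and Borrelli [2] pass to longer windows under an interiority condition on reachable sets. The closest result is that of Rosolia, Lian, Maddalena, Ferrari-Trecate and Jones [3], who obtain infinite-horizon optimality for a quadratic cost under a Linear Independence Constraint Qualification (LICQ). Their proof matches the KKT multipliers of overlapping windows, inducts on the window length, and passes to the limit using stability and the Lipschitz continuity of a parametric quadratic program. They also report a simulation in which LICQ fails and the fixed point is suboptimal with horizon 3, though optimal with horizon 4.

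No such qualification appears in [1, Thm. 3], and **that theorem cannot be proved as stated, because it is false**. Each of our positive results therefore has added hypotheses. In this paper, we:

1. prove Pareto optimality under a differentiability and rank condition, which for one smooth objective follows from the LICQ of [3] (Theorem 1);
2. prove that, if the goal is interior, a trajectory that is a fixed point for arbitrarily long horizons is weakly Pareto optimal, and is Pareto optimal if all stage costs are strictly convex (Theorem 2); and
3. give an exact counterexample to [1, Thm. 3] that holds for all horizons and weights and has no active state or input constraint (Proposition 1).

All proofs are self-contained. The idea of splitting a long trajectory of a controllable system into short ones is familiar from the work of Forney and Trott on codes [6]. Here we arrange the split so that it also respects the active constraints and the objectives.

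***Running Example:*** *A vessel must be brought to ambient temperature after every batch. One objective measures regulation quality and the other measures heating energy. Cooling water is free. We use this task to explain how learning can stall.*

*Notation:* $[a,b]$ is the set of integers from $a$ to $b$. The inequalities $\le$ and $<$ between vectors hold in every component.

## 2 Problem Formulation

Consider the system

$$x_{t+1}=Ax_t+Bu_t,\qquad x_0=x_S, \tag{1}$$

with $x_t\in\mathbb R^{n}$ and polyhedral constraints $x_t\in\mathcal X$, $u_t\in\mathcal U$. Write $z_t=(x_t,u_t)$. A trajectory $\mathbf z=(z_t)_{t\ge0}$ is *feasible* if it satisfies (1) and the constraints.

The goal $z_F\in\mathcal X\times\mathcal U$ is an equilibrium pair. The stage costs $h=(h_1,\dots,h_M)$ are real-valued, convex and nonnegative, and $h(z_F)=0$. The cost-to-go and the vector of objectives are

$$W_t(\mathbf z)=\sum_{k\ge t}h(z_k),\qquad V(\mathbf z)=W_0(\mathbf z).$$

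The initial state is fixed, and every feasible trajectory is generated by some time-varying policy. Comparing policies, as in [1], is therefore the same as comparing feasible trajectories.

### 2.1 Learning Model Predictive Control (LMPC)

Let $\mathbf z^r$ be the trajectory of iteration $r$, and let $N\ge1$ be the horizon. A *plan* at time $t$ of iteration $j$ consists of an $N$-step trajectory $z_{k|t}$ from $x^j_t$ that obeys the dynamics and constraints, together with weights $\lambda^r_s\ge0$ of total mass one such that

$$x_{t+N|t}=\sum_{r<j}\sum_{s\ge0}\lambda^r_s\,x^r_s. \tag{2}$$

Thus a plan ends in the convex hull of the stored states. Its cost vector is

$$J=\sum_{k=t}^{t+N-1}h(z_{k|t})+\sum_{r<j}\sum_{s\ge0}\lambda^r_s\,W_s(\mathbf z^r).$$

### 2.2 Multi-Objective Optimization

**Definition 1.** A feasible trajectory $\mathbf z$ *dominates* $\bar{\mathbf z}$ if $V(\mathbf z)\le V(\bar{\mathbf z})$ and $V(\mathbf z)\ne V(\bar{\mathbf z})$. A feasible $\bar{\mathbf z}$ is *Pareto optimal* if no feasible trajectory dominates it. It is *weakly Pareto optimal* if no feasible $\mathbf z$ has $V(\mathbf z)<V(\bar{\mathbf z})$.

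## 3 Multi-Objective LMPC

Fix weights $\alpha>0$ with sum one. At time $t$ of iteration $j\ge1$, the controller of [1] solves

$$\min_{\text{plans}}\ \alpha^\top J\qquad\text{s.t.}\quad J\le b^j_t \tag{3}$$

and applies the first input of an optimal plan. If $J^j_t$ denotes the cost vector of that plan, the *budgets* in (3) are

$$b^j_0=V(\mathbf z^{j-1}),\qquad b^j_{t+1}=J^j_t-h(z^j_t). \tag{4}$$

**Assumption 1.** The initial trajectory $\mathbf z^0$ is feasible and has finite costs.

**Assumption 2.** One stage cost, which we label $h_1$, is strongly convex.

Finiteness of the initial costs is implicit in [1], where they are data for (3). Assumption 2 gives $h_1(z)\ge\mu\|z-z_F\|^2$ for some $\mu>0$. Hence

$$V_1(\mathbf z)<\infty\quad\Longrightarrow\quad z_t\to z_F. \tag{5}$$

We call $\bar{\mathbf z}$ a *fixed point for horizon $N$* if some run of (3)–(4), initialized as in Assumption 1, has $\mathbf z^j=\bar{\mathbf z}$ for all sufficiently large $j$. The assertion of [1, Thm. 3] is that, under Assumptions 1 and 2, every fixed point is Pareto optimal.

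***Running Example:*** *Suppose the first batch never drops below ambient temperature and uses no heating. A small undershoot may regulate better, and it would fade at no energy cost. But (2) requires it to be undone within $N$ steps. That takes heating, which the budget forbids.*

### 3.1 Properties

We first record what being a fixed point does imply. The lemma is a vector form of the window optimality in [3, 4], and its telescoping step is standard [1, 5].

**Lemma 1 (Window Optimality).** *A fixed point $\bar{\mathbf z}$ for horizon $N$ has finite costs. It is not dominated by any feasible trajectory that agrees with it outside a window $[t,t+N-1]$.*

*Proof.* By (3) and (4), $J^j_t\ge h(z^j_t)+J^j_{t+1}$. Iterating and using $J\ge0$ gives

$$W_t(\mathbf z^j)\le J^j_t\le b^j_t.$$

At $t=0$ this yields $V(\mathbf z^j)\le V(\mathbf z^{j-1})$, so all costs are finite.

Take $j$ with $\mathbf z^{j-1}=\mathbf z^j=\bar{\mathbf z}$. Suppose that $\mathbf z$ dominates $\bar{\mathbf z}$ and agrees with it outside the window. On the window, $\mathbf z$ leads from $\bar x_t$ to the stored state $\bar x_{t+N}$. With $\lambda^{j-1}_{t+N}=1$ it is a plan, and its cost is

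$$W_t(\mathbf z)\le W_t(\bar{\mathbf z})\le J^j_t\le b^j_t.$$

The first inequality is strict in some component. This plan is therefore feasible for (3) and better than the optimal plan, a contradiction. ∎

To pass from windows to the infinite horizon, we need freedom to act on the overlap $I_t=[t,t+N-2]$ of two consecutive windows. Write the constraints as $Gz\le g$, and let $G_k$ consist of the rows active at $\bar z_k$. We consider perturbations $d_k=(\xi_k,\nu_k)$ with $\xi_{k+1}=A\xi_k+B\nu_k$.

**Assumption 3.** We have $N\ge2$, and each $h_i$ is differentiable at $\bar z_k$ for $k\ge1$. For every $t\ge1$, with $\xi_t=0$, the linear map

$$L_t:\ (\nu_k)_{k\in I_t}\ \longmapsto\ \Big(\xi_{t+N-1},\ \ (G_kd_k)_{k\in I_t},\ \ \Big(\sum_{k\in I_t}\nabla h_i(\bar z_k)^\top d_k\Big)_{i\in[2,M]}\Big)$$

is onto. The state-constraint rows at the first time $k=t$ are omitted from $L_t$.

**Theorem 1 (Pareto Optimality).** *Let Assumptions 1 and 2 hold, and let $\bar{\mathbf z}$ be a fixed point for horizon $N$ that satisfies Assumption 3. Then $\bar{\mathbf z}$ is Pareto optimal.*

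*Proof.* We first turn a dominating trajectory into a descent direction of finite length. We then show that there is no shortest descent direction.

A *direction* is a perturbation $d=(d_k)_{k\ge0}$ with $\xi_0=0$ and $G_kd_k\le0$ for all $k$. Directions form a convex cone. For a finitely supported direction, put

$$D_id=\sum_k h_i'(\bar z_k;d_k),$$

where $h_i'$ is the one-sided directional derivative. Since the terms with $k\ge1$ are linear, $D(d+e)=Dd+De$ whenever $e_0=0$.

Call a finitely supported direction a *descent direction* if $Dd<0$. In that case $\bar{\mathbf z}+sd$ is feasible and dominates $\bar{\mathbf z}$ for small $s>0$. By Lemma 1,

$$\text{no descent direction is supported on $N$ consecutive times.} \tag{6}$$

*Cutting a direction.* Let $d$ be a direction and let $t\ge1$. Keep its inputs before time $t$. On $I_t$, use the surjectivity of $L_t$ to choose inputs that bring $\xi_{t+N-1}$ and the constraint rows listed in $L_t$ to zero. Use zero inputs afterwards. We call the result $e$ a *cut of $d$ at $t$*. It equals $d$ before $t$ and vanishes from $t+N-1$ on. Each row of $G_ke_k$ is either zero or equal to the same row of $G_kd_k$, so both $e$ and $d-e$ are directions. We may also impose either one of the following:

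- (a) $D_2e,\dots,D_Me$ take prescribed values. This uses the last block of $L_t$.
- (b) $\|e_k\|\le K\|\xi_t\|$ on $I_t$, with $K$ independent of $t$. This is possible because the equations from the first two blocks depend on $t$ only through the active sets, of which there are finitely many.

*A descent direction exists.* Suppose that $\mathbf z$ dominates $\bar{\mathbf z}$. Then $d=\mathbf z-\bar{\mathbf z}$ is a nonzero direction, and $\xi_t\to0$ by (5). Convexity gives

$$h_i'(\bar z_k;d_k)\le h_i(z_k)-h_i(\bar z_k).$$

For $i=1$ and some $k$, Assumption 2 makes this strict, with a gap $\gamma>0$.

Let $e^t$ be a cut of $d$ at $t$ satisfying (b). Convex functions are Lipschitz on bounded sets, so the contribution of $I_t$ to $De^t$ tends to zero. Summing the last display over $k<t$ and using $V(\mathbf z)\le V(\bar{\mathbf z})$, we get

$$\limsup_{t\to\infty}De^t\le(-\gamma,0,\dots,0).$$

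By (a), the zero direction has a cut $p$ at time $1$ with $D_ip=-1$ for all $i\ge2$. Fix $s>0$ with $sD_1p<\gamma$. For large $t$, the sum $e^t+sp$ is a descent direction.

*No descent direction is shortest.* Choose a descent direction $f$ whose last nonzero term has the smallest possible index $T$. By (6), $t=T-N+1\ge1$. By (a), there is a cut $e$ of $f$ at $t$ with $D_ie=\tfrac12D_if$ for $i\ge2$. Then

$$D_ie=D_i(f-e)<0\quad(i\ge2),\qquad D_1e+D_1(f-e)=D_1f<0.$$

So at least one of $e$ and $f-e$ is a descent direction. The first vanishes from time $T$ on, which the minimality of $T$ excludes. The second is supported on $[t,t+N-1]$, which (6) excludes. This contradiction proves the theorem. ∎

*Remark 1.* After the states are eliminated, the LICQ of [3, Assumption 3] implies that the first two blocks of $L_t$ are jointly onto. With $M=1$, Theorem 1 thus recovers [3, Thm. 2] for a positive definite state weight. The third block treats the other $M-1$ objectives as constraints. Rank conditions of this kind are standard in smooth multi-objective optimization [7].

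The proof in [1] treats the fixed point as optimal for every $N$. The next result shows what follows if this is made a hypothesis. It needs neither differentiability nor a rank condition.

**Theorem 2 (Arbitrarily Long Horizons).** *Let Assumptions 1 and 2 hold, and let $z_F$ be interior to $\mathcal X\times\mathcal U$. If $\bar{\mathbf z}$ is a fixed point for arbitrarily large horizons, then it is weakly Pareto optimal. If in addition every $h_i$ is strictly convex, then it is Pareto optimal.*

*Proof.* Suppose that $\mathbf z$ is feasible and $V(\mathbf z)<V(\bar{\mathbf z})$. The difference $\xi_t=x_t-\bar x_t$ tends to zero by (5). It lies in the range of $C=(A^{n-1}B\ \cdots\ AB\ \ B)$, which is $A$-invariant.

Follow $\mathbf z$ before time $t$. For the next $n$ steps, apply the inputs of $\bar{\mathbf z}$ plus the stacked correction $-C^\dagger A^n\xi_t$, where $C^\dagger$ is the pseudoinverse. This reaches $\bar x_{t+n}$, and from there we follow $\bar{\mathbf z}$.

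As $t\to\infty$, the $n$ connecting state-input pairs tend to $z_F$. The spliced trajectory is therefore feasible for large $t$, and its cost tends to $V(\mathbf z)$. Fix $t$ for which it dominates $\bar{\mathbf z}$. Lemma 1 with a horizon $N\ge t+n$ gives a contradiction.

Finally, let every $h_i$ be strictly convex. If $\mathbf z$ dominated $\bar{\mathbf z}$, their midpoint would be feasible with cost $<V(\bar{\mathbf z})$, which we have just excluded. ∎

## 4 Numerical Example

We now give the running example exact data:

$$x_{t+1}=\tfrac12x_t+u_t,\qquad |x_t|\le2,\quad|u_t|\le2,\qquad x_S=1,\quad z_F=(0,0),$$

$$h_1(x,u)=x^2+(x+u)^2,\qquad h_2(x,u)=\max(u,0)+\eta\,h_1(x,u),$$

where $\eta\ge0$. The initial trajectory has $z^0_0=(1,-\tfrac12)$ and $z^0_t=(0,0)$ for $t\ge1$. Its cost is $V(\mathbf z^0)=\tfrac54(1,\eta)$. These data meet all the standing assumptions of [1].

**Proposition 1 (Counterexample).** *Let $N\ge1$ and $0\le\eta\le2^{-N}$. For every choice of $\alpha$, the controller (3)–(4) produces $\mathbf z^j=\mathbf z^0$ for all $j$. However, $\mathbf z^0$ is not Pareto optimal. If $\eta>0$, it is not even weakly Pareto optimal.*

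*Proof.* Assume inductively that all stored trajectories equal $\mathbf z^0$. The plan that repeats $\mathbf z^0$ is feasible for (3) at time $0$. Consider any feasible plan at that time, written $(x_k,u_k)$. Since $u_0=x_1-\tfrac12$,

$$h_1(x_0,u_0)=\tfrac54+x_1+x_1^2\ \ge\ \tfrac54+x_1. \tag{7}$$

The stored states are $0$ and $1$, so (2) gives

$$0\le x_N\le2^{1-N}x_1+\sum_{k=1}^{N-1}\max(u_k,0). \tag{8}$$

If $x_1>0$, then $J_1>\tfrac54$ by (7). If $x_1<0$, then (7) and (8) give

$$J_2\ge2^{1-N}|x_1|+\eta\big(\tfrac54-|x_1|\big)>\tfrac54\eta.$$

Both cases violate the budget. Hence $x_1=0$ and $J=h(z^0_0)$, so the next budget is zero. At the origin with zero budget, the zero plan is feasible, and $h_1(0,u)=u^2$ forces $u=0$. The state and the budget then stay at zero. Thus $\mathbf z^j=\mathbf z^0$.

Now apply $u_0=-\tfrac58$ followed by zero inputs. Then $x_t=-2^{-t-2}$ for $t\ge1$, and the trajectory is feasible. Its costs are

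$$V_1=1+\frac9{64}+\frac1{24}=\frac{227}{192}<\frac54,\qquad V_2=\eta V_1.$$

It dominates $\mathbf z^0$, and it does so strictly in both objectives when $\eta>0$. ∎

*Remark 2.* The example locates two gaps in the proof of [1, Thm. 3]. First, that proof lets $N\to\infty$, although its hypothesis concerns a single horizon. For a given $\eta>0$, Theorem 2 shows that $\mathbf z^0$ ceases to be a fixed point once $N$ is large. Second, the proof identifies the limit of the finite-horizon problems with the infinite-horizon problem. For $\eta=0$, problem (3) at time $0$ has value $\tfrac54\alpha_1$ for every $N$, while an infinite trajectory within the same budget achieves $\tfrac{227}{192}\alpha_1$.

The example also shows why the added hypotheses are there.

- With $\eta=2^{-N}$, both costs are strongly convex. Strengthening convexity alone therefore does not repair the theorem for any given horizon.
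- With $\eta=0$, the last assertion of Theorem 2 fails without strict convexity.
- With the added constraint $u\le0$ and $h_2=h_1$, inequality (8) again forces $x_1\ge0$ for every $N$. So Theorem 2 fails without the interior condition.
- With $h_2=\max(u,0)^2$, the zero budget forces $u_k\le0$, and the same proof applies. The costs are now differentiable and the LICQ of [3] holds for $N\ge2$. So the third block of $L_t$ cannot be dropped from Theorem 1.

Assumption 3 can be met with two objectives. Keep the constraints, $x_S$ and $z_F$, and take

$$x_{t+1}=x_t+u_t,\quad h=(x^2+u^2,\ u^2),\quad\alpha=(\tfrac12,\tfrac12),\quad N=3,\quad z^0_t=(2^{-t},-2^{-t-1}).$$

Here $\alpha^\top h=x^2-(x+u)^2+2(u+x/2)^2$, so each stored state $x$ has weighted cost-to-go $x^2$. By telescoping and Jensen's inequality, a plan from $x$ with first input $u$ has $\alpha^\top J\ge x^2+2(u+x/2)^2$. At the state $x^0_t$ with budget $W_t(\mathbf z^0)$, repeating $\mathbf z^0$ attains the value $x^2$. Every optimal plan therefore has $u=-x/2$ and $J=W_t(\mathbf z^0)$. By induction, $\mathbf z^0$ is a fixed point. The map

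$$L_t(\nu,\nu')=(\nu+\nu',\ 2u^0_t\nu+2u^0_{t+1}\nu')$$

is invertible because $u^0_t\ne u^0_{t+1}$, so Theorem 1 applies.

## 5 Conclusion

A fixed point of MO-LMPC cannot be improved within one prediction window, but under the hypotheses of [1] it can still be dominated. With the differentiability and rank condition of Assumption 3, any descent direction can be shortened until it fits in a window, and Pareto optimality follows. The same conclusion holds for strictly convex costs and an interior goal when the trajectory is a fixed point for arbitrarily long horizons.

## References

1. S. H. Nair, C. Vallon and F. Borrelli, "Multi-objective learning model predictive control," arXiv:2405.11698, 2024.
2. U. Rosolia and F. Borrelli, "Learning model predictive control for iterative tasks. A data-driven control framework," *IEEE Transactions on Automatic Control*, vol. 63, 2018. arXiv:1609.01387.
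3. U. Rosolia, Y. Lian, E. T. Maddalena, G. Ferrari-Trecate and C. N. Jones, "On the optimality and convergence properties of the iterative learning model predictive controller," *IEEE Transactions on Automatic Control*, vol. 68, 2023. arXiv:2010.15153.
4. Y. Long, L. Xie and S. Liu, "Iterative learning economic model predictive control," arXiv:1801.02969, 2018.
5. L. Grüne and M. Stieler, "Multiobjective model predictive control for stabilizing cost criteria," *Discrete and Continuous Dynamical Systems B*, vol. 24, 2019.
6. G. D. Forney, Jr. and M. D. Trott, "The dynamics of group codes: state spaces, trellis diagrams, and canonical encoders," *IEEE Transactions on Information Theory*, vol. 39, 1993.
7. C. Hillermeier, *Nonlinear Multiobjective Optimization: A Generalized Homotopy Approach*. Birkhäuser, 2001.
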